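# The price of conflict avoidance for multi-gradient methods on many convex objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned optimizer for multi-objective optimization (MOO) reads the gradients of all objectives along its own trajectory, and is trained to move quickly without harming any of them. We determine how quickly this can be done for convex objectives with $L$-Lipschitz gradients and an initial level set of radius $R$, in the worst case over the numbers of objectives and variables. Conflict is measured by accumulating the largest increase among the objectives along the whole trajectory.

After $K$ exact Jacobian evaluations on the trajectory, the best attainable sum of Pareto gap and conflict is $\Theta(LR^2K^{-3/2})$. This lies strictly between the rate of multiple-gradient descent and Nesterov's rate. A new probing multi-gradient (PMG) method attains it with zero conflict, using $O(\log K)$ evaluations of the objective values per iteration. The lower bound uses $2K+1$ objectives in high dimension. It holds on a fixed task distribution for every randomized or learned method, even with any dimension-independent number of value evaluations.

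We also determine the full trade-off between gap and conflict for deterministic methods up to logarithmic factors, and obtain the optimal exponent $2/3$ of the condition number for conflict-free methods on strongly convex problems. If gradients may be read off the trajectory, the rate $K^{-2}$ is attainable with zero conflict.

## 1 Introduction

In multi-objective optimization, several objectives share one decision variable, and an update that helps one of them may harm another. Preventing such conflicts is the main purpose of multi-gradient methods, which have become a standard tool in multi-task learning [3, 4].

The basic method of this kind is the multiple-gradient descent algorithm (MGDA) [2]. With step size at most $1/L$, no objective increases anywhere along its trajectory. Its rate on smooth convex problems is $O(1/K)$ [5, 6], and the same rate is known for a general class of monotone gradient aggregation rules [7].

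Accelerated methods reach $O(1/K^2)$ [8, 9], but they evaluate gradients at extrapolated points and allow the objectives to increase. Nishimura et al. [10] retain this rate while requiring that at least one objective does not increase from one iterate to the next. The lower bounds of Sampaio [11] embed single-objective instances, so they do not detect a cost of avoiding conflict. Chen et al. [12] study a different trade-off, between optimization, generalization and the distance to the MGDA direction under sampling noise.

Yang, Yang and Tang [1] proposed to learn the map from multiple gradients to updates. Their multi-gradient learning to optimize (ML2O) method is trained to minimize the largest increment of the objectives. Its guarded version, GML2O, evaluates the objective values and falls back on a multi-gradient step when that step is better. Their theory proves convergence to criticality, which leaves two questions: 1) Can a generator avoid conflict as strictly as MGDA does, and still have a better rate? 2) Is there a limit that no architecture and no amount of training can overcome?

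We answer both questions for smooth convex objectives with a bounded initial level set and exact evaluations. Our measure of conflict is the positive part of the ML2O training loss, accumulated along the trajectory. As in [1], gradients are read on the trajectory, while objective values may be evaluated at trial points.

- We propose PMG, which has zero conflict and rate $O(K^{-3/2})$, with constants independent of the number of objectives. Its steps pass the deterministic guard of [1] with step size $1/L$ (Theorem 3.1).
- We construct a distribution of high-dimensional problems with $2K+1$ objectives on which, for every method, the sum of gap and conflict is $\Omega(K^{-3/2})$ (Theorem 4.1).
- In the worst case over the numbers of objectives and variables, a deterministic method that reaches gap $\varepsilon$ with conflict at most $\eta$ needs
$$\left(\frac{LR^2}{\varepsilon}\right)^{1/2}+\left(\frac{LR^2}{\varepsilon+\eta}\right)^{2/3}$$
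evaluations, and this many suffice, up to logarithmic factors (Corollary 4.1).
- The restriction on where gradients are read is essential. A look-ahead multi-gradient (LMG) method that drops it has zero conflict and rate $O(K^{-2})$ (Theorem 5.1).

Several of our tools are classical. Projecting an auxiliary point onto gradient cuts comes from level methods [15, 16]. Correcting a trial step with function values is related to second-order corrections [17]. Hiding directions in high dimension is a standard device for oracle lower bounds [13, 18]. The exponent $2/3$ also occurs in minimizing a maximum of losses [19], with a different oracle and no restriction on the trajectory.

Section 2 fixes the model. Section 3 presents PMG and its analysis. Section 4 proves the lower bound and derives the optimal rates. Section 5 treats LMG, and Section 6 concludes.

## 2 Preliminaries

We write $[M]=\{1,\dots,M\}$, $\mathbf 1=(1,\dots,1)^T$ and $[r]_+=\max\{r,0\}$. Inequalities between vectors are componentwise. Consider
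$$\min_{x\in\mathbb R^N}F(x)=(f^1(x),\dots,f^M(x))^T$$
with a starting point $z_0$.

**Assumption 2.1.** Each $f^i$ is convex and has an $L$-Lipschitz gradient. The level set $\Omega=\{x:F(x)\le F(z_0)\}$ lies in the ball of radius $R$ about $z_0$.

**Definition 2.1 (Pareto gap).** The gap at $z$ is
$$G(z)=\sup_{x}\min_{i\in[M]}\{f^i(z)-f^i(x)\}.$$

This is the merit function used in [6, 8, 10]. It is nonnegative and vanishes exactly at the weakly Pareto optimal points.

**Definition 2.2 (Conflict).** The conflict of a continuous path $\gamma:[0,1]\to\mathbb R^N$ is
$$\mathcal C(\gamma)=\sup_{0=\theta_0<\dots<\theta_m=1}\ \sum_{l=1}^m\Big[\max_{i\in[M]}\{f^i(\gamma(\theta_l))-f^i(\gamma(\theta_{l-1}))\}\Big]_+ .$$
The path is *conflict-free* if $\mathcal C(\gamma)=0$, that is, if every objective is nonincreasing along it.

The inner maximum is the training loss of [1]. It may be attained by different objectives at different times. Refining a partition cannot decrease the sum, so conflict is additive under concatenation of paths.

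**Definition 2.3 (Trajectory method).** A trajectory method starts at $z_0$ and performs the following operations in any order.

- A *move* extends its trajectory $\gamma$ by a continuous arc that the method specifies.
- A *gradient evaluation* returns the Jacobian $\nabla F$ at the current endpoint of $\gamma$.
- A *loss evaluation* returns the vector $F(x)$ at any point $x$ that the method chooses.

Each decision is a measurable function of the previous answers and a random seed. The output is the final endpoint of $\gamma$.

There is no restriction on memory, computation or prior knowledge of a task distribution. Any method based on values and gradients becomes a trajectory method when its gradient evaluation points and its output are joined in order by segments. This includes ML2O and GML2O with exact gradients and arbitrary trained weights.

The MGDA direction $d(z)$ is the negative of the element of least norm in the convex hull of the $\nabla f^i(z)$. It satisfies
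$$\langle\nabla f^i(z),d(z)\rangle\le-\|d(z)\|^2,\qquad i\in[M].\tag{1}$$

Replacing $F(x)$ by $F(z_0+Rx)/(LR^2)$ divides both gap and conflict by $LR^2$. For the upper bounds we may therefore use the *normalization* $L=R=1$, $z_0=0$. We denote the closed unit ball by $B$. A convex function $f$ with a $1$-Lipschitz gradient satisfies [14, Theorem 2.1.5]
$$\tfrac12\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12\|y-x\|^2.\tag{2}$$

**Lemma 2.1.** Under Assumption 2.1 and the normalization, the following hold.

(a) If $F(z')\le F(z)-r\mathbf 1$, then $G(z')\le G(z)-r$.

(b) Let $\tau,\beta\ge0$. If $\langle\nabla f^i(z+\tau q),q\rangle\le\beta$ for all $i$, then the segment from $z$ to $z+\tau q$ has conflict at most $\beta\tau$.

(c) The segment from $z$ to $z+d(z)$ is conflict-free, and $F(z+d(z))\le F(z)-\frac12\|d(z)\|^2\mathbf 1$.

(d) If $z\in\Omega$ and $G(z)>\delta>0$, then some $x^*\in B$ satisfies $F(x^*)\le F(z)-\delta\mathbf 1$.

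(e) $G(z_0)\le1$.

*Proof.* Parts (a) and (d) follow from the definitions. For (b), convexity shows that the derivative of each objective along the segment is largest at its end. Part (c) follows from (1), (2), (b) and Lipschitz continuity of the gradients.

For (e), part (c) gives $d(0)\in\Omega$, so $\|d(0)\|\le1$. Averaging the convexity inequalities with the MGDA weights gives, for $x\in\Omega$,
$$\min_i\{f^i(0)-f^i(x)\}\le\langle d(0),x\rangle\le1.$$
For $x\notin\Omega$ the minimum is negative. ∎

## 3 PMG

PMG keeps a target $v_k$, its current guess of a point that improves all objectives. It probes the losses on the ray toward $v_k$ and takes a long step for which a small correction of the direction controls every objective. If the step has to stop early, the next gradient evaluation forces the target to move a definite distance. This can happen only a limited number of times.

We use the normalization of Section 2. A *phase* has an accuracy $\delta\in(0,1]$ and an allowed ascent slope $\beta\ge0$. Its parameters are
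$$t=\min\Big\{\Big(\frac{\delta}{20}\Big)^{1/2},\Big(\frac{\delta+\beta}{48}\Big)^{2/3}\Big\},\qquad \rho=\sqrt t,\qquad \omega=\frac{t\rho}{2},\qquad T=\Big\lfloor\frac{23}{t}\Big\rfloor+2.$$
Thus
$$t\le\tfrac14,\qquad \tfrac52t\rho^2\le\tfrac{\delta}{8},\qquad 6t\rho\le\tfrac{\delta+\beta}{8}.\tag{3}$$

At an iterate $z_k$, put $d_k=d(z_k)$ and $x_k=z_k+d_k$. The admissible targets form the set
$$P_k=\{y\in B:\langle\nabla f^i(z_k),y-z_k\rangle\le-\delta\ \text{ for all }i\}.$$
Given $v_k\in P_k$, let $p_k=v_k-x_k$ and $\varphi^i(\tau)=f^i(x_k+\tau p_k)$. We use two difference quotients,
$$S^i(\tau)=\frac{3\varphi^i(\tau)-2\varphi^i(\tau/2)-\varphi^i(0)}{2\tau},\qquad D^i(\tau)=\frac{\varphi^i(\tau+\omega)-\varphi^i(\tau)}{\omega},\tag{4}$$
with $S^i(0)=(\varphi^i)'(0)$. The first controls the decrease over a step, and the second controls the slope at its end. They enter the test function
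$$\psi_k(\tau)=\rho\|d_k\|+\min_{\|u\|\le\rho}\max_{i\in[M]}\{A^i(\tau)+\langle\nabla f^i(z_k),u\rangle\},\tag{5}$$
where
$$A^i(\tau)=\max\Big\{S^i(\tau)+\frac\delta2,\ D^i(\tau)+\frac{\delta-\beta}{2}\Big\}.$$

**Algorithm 1 (One phase of PMG).**

**Input:** $z_1\in\Omega$, $\delta$ and $\beta$. Set $v_0=0$.

**For** $k=1,\dots,T$:

1. Evaluate $\nabla F(z_k)$. If $P_k$ is empty, return $z_k$. Otherwise let $v_k$ be the projection of $v_{k-1}$ onto $P_k$.
2. Move along the segment from $z_k$ to $x_k$.
3. If $\psi_k(t)\le0$, set $\tau_k=t$. Otherwise bisect $[0,t]$: the midpoint replaces the left endpoint when $\psi_k\le0$ there, and the right endpoint otherwise. Stop when the length is at most $\delta/32$, and let $\tau_k$ be the left endpoint.
4. Let $u_k$ attain the minimum in (5) at $\tau_k$, with $u_k=0$ if $\tau_k=0$. Move along the segment to $z_{k+1}=x_k+\tau_k(p_k+u_k)$.

**Return** $z_{T+1}$.

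**Remark 3.1.** Once $F(x_k)$ is known, each value of $\psi_k$ costs three loss evaluations. An iteration therefore uses $O(\log(2/\delta))$ of them, independently of $M$ and $N$. The projection and (5) are explicit convex programs in subspaces of dimension at most $M+1$.

The first lemma shows that the quotients (4), although measured on one ray, give estimates for all nearby directions.

**Lemma 3.1.** Let $f$ be convex with a $1$-Lipschitz gradient. Let $\|p\|\le2$, $\|u\|\le\rho$, $\|e\|\le\rho$ and $0\le\tau\le t$. Put
$$y=x+\tau(p+u),\qquad g=\nabla f(x),\qquad h=\nabla f(y).$$
Let $S$ and $D$ be the quotients (4) at $\tau$ for $\varphi(\theta)=f(x+\theta p)$. Then
$$f(y)-f(x)\le\tau\big(S+\langle g,u\rangle+\tfrac52t\rho^2\big),\tag{6}$$
$$\langle h,p+e\rangle\ge S+\langle g,e\rangle-\tfrac52t\rho^2,\tag{7}$$
$$\big|\langle h,p+e\rangle-D-\langle g,e\rangle\big|\le6t\rho.\tag{8}$$

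*Proof.* The claims are unchanged by a translation and by subtracting an affine function from $f$. We may therefore assume $x=0$, $f(0)=0$ and $g=0$. Inequalities (6) and (7) are immediate for $\tau=0$, so in proving them we take $\tau>0$. Write $q=\tau p$ and $r=\tau u$. Then $y=q+r$ and
$$\tau S=\tfrac32f(q)-f(q/2)-\tfrac12f(0).\tag{9}$$

Apply the left inequality of (2) with base point $q/2$ to the points $0$ and $q$, and average. This gives
$$\tfrac12f(q)-f(q/2)\ge\tfrac14\|\nabla f(q)-\nabla f(q/2)\|^2+\tfrac14\|\nabla f(q/2)\|^2\ge\tfrac18\|\nabla f(q)\|^2.$$
Consequently,
$$
\begin{aligned}
f(y)&\le f(q)+\|\nabla f(q)\|\,\|r\|+\tfrac12\|r\|^2\\
&\le f(q)+\tfrac18\|\nabla f(q)\|^2+\tfrac52\|r\|^2\\
&\le\tau S+\tfrac52\tau^2\rho^2,
\end{aligned}
$$
which proves (6).

Next, (2) with base point $y$ gives
$$
\begin{aligned}
f(q)&\le f(y)-\langle h,r\rangle+\tfrac12\|r\|^2,\\
f(q/2)&\ge f(y)-\langle h,q/2+r\rangle,\\
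f(0)&\ge f(y)-\langle h,q+r\rangle+\tfrac12\|h\|^2.
\end{aligned}
$$
Substituting these into (9), we obtain
$$\tau S\le\langle h,q\rangle+\tfrac34\|r\|^2-\tfrac14\|h\|^2.$$
Since $-\frac14\|h\|^2\le\tau\langle h,e\rangle+\tau^2\rho^2$, the right side is at most $\tau\langle h,p+e\rangle+\frac74\tau^2\rho^2$. This proves (7).

Finally, Lipschitz continuity of the gradient gives
$$|\langle h,p\rangle-\varphi'(\tau)|\le2\tau\rho,\qquad|\langle h,e\rangle|\le3\tau\rho,\qquad|D-\varphi'(\tau)|\le2\omega=t\rho.$$
Adding these bounds proves (8). ∎

**Lemma 3.2.** Suppose that Assumption 2.1 holds. Every completed iteration of Algorithm 1 has the following properties.

(a) $F(z_{k+1})\le F(x_k)-\frac38\delta\tau_k\mathbf 1$. In particular, $z_{k+1}\in\Omega$.

(b) The two moves together have conflict at most $\beta\tau_k$.

(c) If $\tau_k<t$ and $\rho\|d_k\|<\delta/8$, then $P_{k+1}$ contains no point within distance $\rho/2$ of $v_k$.

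*Proof.* By induction $z_k\in\Omega$. Lemma 2.1(c) then gives $x_k\in\Omega$, so $\|p_k\|\le2$. Put $g^i=\nabla f^i(x_k)$ and $h^i=\nabla f^i(z_{k+1})$, and note that
$$\|g^i-\nabla f^i(z_k)\|\le\|d_k\|.\tag{10}$$

The first move is conflict-free, so (a) and (b) are clear if $\tau_k=0$. If $\tau_k>0$, then $\psi_k(\tau_k)\le0$, and (10) yields
$$A^i(\tau_k)+\langle g^i,u_k\rangle\le0\qquad\text{for all }i.$$
By (6) and (3), we have $f^i(z_{k+1})-f^i(x_k)\le\tau_k(-\delta/2+\delta/8)$, which is (a). By (8) and (3),
$$\langle h^i,p_k+u_k\rangle\le\frac{\beta-\delta}{2}+\frac{\delta+\beta}{8}\le\beta.$$
Now Lemma 2.1(b) gives (b).

For (c), observe that $(\varphi^i)'$ is $4$-Lipschitz and
$$S^i(\tau)=\frac12\int_0^1(\varphi^i)'(\theta\tau)\,d\theta+\int_{1/2}^1(\varphi^i)'(\theta\tau)\,d\theta.$$
Hence $S^i$, $D^i$ and $\psi_k$ are $4$-Lipschitz on $[0,t]$. The function $\psi_k$ is positive at the right endpoint of the final bisection interval, so $\psi_k(\tau_k)\ge-\delta/8$.

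Let $\|e\|\le\rho$. From (7), (8) and (3),
$$\langle h^i,p_k+e\rangle-\langle g^i,e\rangle\ge\max\Big\{S^i(\tau_k)-\frac\delta8,\ D^i(\tau_k)-\frac{\delta+\beta}8\Big\}\ge A^i(\tau_k)-\frac{5\delta}8.$$
The vector $e$ is feasible in (5). Using (10) again, we obtain
$$\max_i\langle h^i,p_k+e\rangle\ge\psi_k(\tau_k)-2\rho\|d_k\|-\frac{5\delta}{8}>-\delta.\tag{11}$$
If $\|y-v_k\|\le\rho/2$, then
$$y-z_{k+1}=(1-\tau_k)(p_k+e),\qquad e=\frac{y-v_k-\tau_ku_k}{1-\tau_k},$$
and $\|e\|\le\rho$ because $\tau_k\le1/4$. By (11), $\max_i\langle h^i,y-z_{k+1}\rangle>-\delta$. Thus $y\notin P_{k+1}$. ∎

**Lemma 3.3.** Suppose that Assumption 2.1 holds and $G(z_1)\le2\delta$. Then Algorithm 1 returns a point with gap at most $\delta$, and its trajectory has conflict at most $6\beta$.

*Proof.* Lemma 2.1(a), (c) and Lemma 3.2(a) give
$$\sum_k\Big(\frac38\delta\tau_k+\frac12\|d_k\|^2\Big)\le2\delta.\tag{12}$$
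In particular $\sum_k\tau_k\le6$, and the conflict bound follows from Lemma 3.2(b).

Suppose that the returned point has gap greater than $\delta$, and take $x^*$ from Lemma 2.1(d). The vectors $F(z_k)$ are nonincreasing, so for all $k$ and $i$,
$$\langle\nabla f^i(z_k),x^*-z_k\rangle\le f^i(x^*)-f^i(z_k)\le-\delta.$$
Thus $x^*$ belongs to every $P_k$, and all $T$ iterations are completed. The projection inequality
$$\|v_k-x^*\|^2\le\|v_{k-1}-x^*\|^2-\|v_k-v_{k-1}\|^2$$
gives $\sum_k\|v_k-v_{k-1}\|^2\le1$. We now count the indices $k\le T-1$.

- At most $6/t$ have $\tau_k=t$.
- By (12), at most $256t/\delta$ have $\rho\|d_k\|\ge\delta/8$. This is at most $13/t$, since $t^2\le\delta/20$.
- Each remaining index has $\|v_{k+1}-v_k\|>\rho/2$ by Lemma 3.2(c). There are at most $4/\rho^2=4/t$ of these.

Therefore $T-1\le23/t$, which contradicts the choice of $T$. ∎

We obtain PMG by running phases in sequence. Given $\varepsilon\in(0,1]$ and $\eta\ge0$, put
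$$\Lambda=1+\log_2(1+\eta/\varepsilon),\qquad\delta_l=2^l\varepsilon,\qquad
\beta_l=\begin{cases}\eta/(6\Lambda),&\delta_l\le\eta,\\0,&\delta_l>\eta.\end{cases}$$
Let $l_0$ be the least nonnegative integer with $2\delta_{l_0}\ge1$. Starting at $z_0$, PMG runs Algorithm 1 with $(\delta_l,\beta_l)$ for $l=l_0,\dots,0$. Each phase starts at the output of the preceding one.

**Theorem 3.1.** Suppose that Assumption 2.1 holds with known $L$ and $R$. For $0<\varepsilon\le LR^2$ and $\eta\ge0$, PMG returns a point with gap at most $\varepsilon$, along a trajectory with conflict at most $\eta$. It uses
$$O\left(\Big(\frac{LR^2}{\varepsilon}\Big)^{1/2}+\Lambda^{5/3}\Big(\frac{LR^2}{\varepsilon+\eta}\Big)^{2/3}\right)$$
gradient evaluations, and $O(\log(2LR^2/\varepsilon))$ loss evaluations per iteration. The constants are absolute. In particular, for $\eta=0$ it is conflict-free and uses $O((LR^2/\varepsilon)^{2/3})$ gradient evaluations.

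*Proof.* We use the normalization. By Lemma 2.1(e), Lemma 3.3 applies to the first phase, and then inductively to every phase. The final gap is therefore at most $\varepsilon$. At most $\Lambda$ phases have $\delta_l\le\eta$, so the conflict is at most $\sum_l6\beta_l\le\eta$.

Phase $l$ uses $O(\delta_l^{-1/2}+(\delta_l+\beta_l)^{-2/3})$ gradient evaluations. The first terms sum to $O(\varepsilon^{-1/2})$. Over the phases with $\delta_l>\eta$, the second terms form a geometric series with sum $O(\max\{\varepsilon,\eta\}^{-2/3})$. The other phases occur only if $\eta\ge\varepsilon$, and their second terms sum to at most $\Lambda(6\Lambda/\eta)^{2/3}$. Remark 3.1 bounds the loss evaluations. ∎

**Remark 3.2.** By Lemma 3.2(a), the point $z_{k+1}$ either equals the MGDA point $x_k$ or is strictly better in every objective. Hence the deterministic guard of [1, Algorithm 3], with step size $1/L$, never alters the iterates of PMG. If this property is not needed, one may set $d_k=0$ throughout. The proofs are unchanged, and each iteration is then a single straight step.

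## 4 Limits of learned generators

### 4.1 Task distribution

We place many short intervals along the first coordinate and assign one objective to each. That objective decreases before its interval. It increases afterwards, unless the trajectory also moves in a hidden direction, and this direction is not revealed by gradients taken before the interval. A method must therefore stop in almost every interval or accept conflict.

Fix integers $K\ge1$ and $Q\ge0$, and put
$$n=2K,\qquad w=\frac1{24n},\qquad a=\frac1{8\sqrt n},\qquad b=\frac{wa}{2}=\frac1{384\,n^{3/2}},$$
$$m=K+Q+2,\qquad N_0=m+\lceil160\,nm/b^2\rceil,\qquad N=1+nN_0.$$
Decompose $\mathbb R^N$ orthogonally into a line with unit vector $e_0$ and $n$ blocks of dimension $N_0$. Write $s(x)=\langle e_0,x\rangle$. Let $\xi_1,\dots,\xi_n$ be independent, with $\xi_j$ uniform on the unit sphere of block $j$.

For $c_j=\frac14+(6j-3)w$, the intervals
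$$I_j=[c_j-3w,\ c_j+3w),\qquad j\in[n],$$
partition $[\frac14,\frac12)$. Define
$$\chi(r)=\begin{cases}0,&r\le0,\\ r^2/4,&0\le r\le2w,\\ wr-w^2,&r\ge2w.\end{cases}$$
The starting point is $z_0=0$. The $n+1$ objectives, indexed from $0$, are
$$
\begin{aligned}
f^0(x)&=4b\|x-e_0\|^2,\\
f^j(x)&=b\,s(x)-w\langle\xi_j,x\rangle+\chi\big(c_j-s(x)+\langle\xi_j,x\rangle\big),\qquad j\in[n].
\end{aligned}\tag{13}
$$

The function $\chi$ is convex, $\chi'$ is $\frac12$-Lipschitz, and $\|\xi_j-e_0\|^2=2$. The level set of $f^0$ lies in the ball of radius $2$ about the origin. Thus Assumption 2.1 holds with $L=1$ and $R=2$.

Since $b/2<w$, every point with $|\langle\xi_j,x\rangle|\le b/2$ satisfies
$$s(x)<c_j-3w\quad\Longrightarrow\quad f^j=(b-w)s+wc_j-w^2\ \text{ near }x,\tag{14}$$
$$s(x)\ge c_j+w\quad\Longrightarrow\quad f^j(x)=b\,s(x)-w\langle\xi_j,x\rangle.\tag{15}$$

The following standard estimate limits what loss evaluations can reveal.

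**Lemma 4.1.** Let $\xi$ be uniform on the unit sphere of $\mathbb R^{N_0}$. Suppose that at most $m<N_0$ vectors are chosen successively, each as a function of the inner products of $\xi$ with the preceding ones. If $\Pi$ is the orthogonal projection onto their span, then
$$\mathbb E\|\Pi\xi\|^2\le\frac{m}{N_0-m}.$$

*Proof.* A vector in the span of its predecessors gives no new information and may be omitted. Orthonormalize the others as $q_1,q_2,\dots$, which also leaves the information unchanged.

By induction on $l$, conditionally on the first $l-1$ answers, the component of $\xi$ orthogonal to $q_1,\dots,q_{l-1}$ is uniform on a sphere of radius at most $1$ in a space of dimension $N_0-l+1$. Those answers determine $q_l$. The conditional mean of $\langle\xi,q_l\rangle^2$ is therefore at most $1/(N_0-l+1)$. Summing over $l$ proves the claim. ∎

**Lemma 4.2.** Apply a trajectory method with at most $K$ gradient evaluations and $Q$ loss evaluations to (13). Let $z$ be its output, and put $p^*=e_0+a\sum_j\xi_j$. With probability at least $9/10$,
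$$\mathcal C(\gamma)\ge\frac b{48}\qquad\text{or}\qquad F(z+p^*/8)\le F(z)-\frac b8\mathbf 1.\tag{16}$$

*Proof.* For each $j$, consider a simulation of the method with the same random seed and two changes.

- At a gradient evaluation point with $s<c_j-3w$, the gradient of $f^j$ is reported as $(b-w)e_0$.
- At the first gradient evaluation point with $s\ge c_j-3w$, the simulation stops before answering.

Its *test points* are its loss evaluation points, its answered gradient evaluation points, and the points where its trajectory first reaches $s=c_j+w$ and $s=c_j+3w$, if it does so. There are at most $m$ test points.

Condition on the seed and on all $\xi_l$ with $l\ne j$. Each test point is then a function of the inner products of $\xi_j$ with the preceding test points. Let $\Pi_j$ project onto the span of their components in block $j$. Lemma 4.1 and Markov's inequality give
$$\Pr\{\|\Pi_j\xi_j\|>b/4\}\le\frac{16m}{b^2(N_0-m)}\le\frac1{10n}.$$
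Hence, with probability at least $9/10$, we have $\|\Pi_j\xi_j\|\le b/4$ for all $j$. We work on this event and assume that the actual run has $\mathcal C(\gamma)<b/48$.

Along the actual trajectory, $f^0\le4b+b/48$, so $\|x-e_0\|\le2$. Every test point of simulation $j$ that lies on this trajectory therefore satisfies
$$|\langle\xi_j,x\rangle|\le2\|\Pi_j\xi_j\|\le b/2.\tag{17}$$
By (14) and induction over the operations, every answer in simulation $j$ is correct. The simulation thus agrees with the actual run until it stops.

We claim that the trajectory never reaches $s=1/2$. Suppose that it does. At least $n-K=K$ of the intervals $I_j$ contain the $s$-coordinate of no gradient evaluation point. For such a $j$, simulation $j$ cannot stop before the trajectory first reaches $s=c_j+3w$. The first hitting points of $s=c_j+w$ and $s=c_j+3w$ are therefore both test points. By (15) and (17), $f^j$ increases between them by at least
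$$2wb-wb=wb.$$
The corresponding time intervals are disjoint for different $j$. Hence $\mathcal C(\gamma)\ge Kwb=b/48$, a contradiction.

It follows that $s(z)<1/2$. For $j\in[n]$ and every $x$, since $\chi'\ge0$ and $a\le1$,
$$\langle\nabla f^j(x),p^*\rangle=b-wa+(a-1)\chi'\big(c_j-s(x)+\langle\xi_j,x\rangle\big)\le-b.$$
Thus $f^j(z+p^*/8)\le f^j(z)-b/8$. Moreover, $\|p^*\|^2=65/64$ and
$$\langle z-e_0,p^*\rangle\le-\tfrac12+2a\sqrt n=-\tfrac14.$$
Therefore
$$f^0(z+p^*/8)-f^0(z)\le4b\Big(-\frac1{16}+\frac{65}{4096}\Big)\le-\frac b8,$$
which completes the proof of (16). ∎

**Theorem 4.1.** For all $L,R>0$ and integers $K\ge1$, $Q\ge0$, there is a distribution of problems satisfying Assumption 2.1, with $M=2K+1$ and $N=O(K^5(K+Q))$, that has the following property. For every trajectory method with at most $K$ gradient evaluations and $Q$ loss evaluations, the output $z$ and the trajectory $\gamma$ satisfy
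$$G(z)+\mathcal C(\gamma)\ge10^{-6}\,\frac{LR^2}{K^{3/2}}$$
with probability at least $9/10$.

*Proof.* For the problems (13), either alternative in (16) gives
$$G(z)+\mathcal C(\gamma)\ge\frac b{48}=\frac{1}{18432\,(2K)^{3/2}}\ge4\cdot10^{-6}K^{-3/2}.$$
Here $LR^2=4$. Rescaling gives the general case. ∎

**Remark 4.1.** The distribution does not depend on the method, so the theorem applies to a generator trained on arbitrarily many independent samples from it. By (14), the proof also works if a gradient evaluation returns all existing higher derivatives.

**Remark 4.2.** In every instance (13), the known point $e_0$ is Pareto optimal and satisfies $F(e_0)<F(0)$. The lower bound therefore measures only the cost of travelling to a solution without conflict.

### 4.2 Optimal rates

In the next two results, a method must work for all $M$ and $N$, with evaluation budgets that do not depend on $M$ or $N$. Some restriction of this kind is necessary, because about $N$ loss evaluations approximate a Jacobian at any point.

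**Corollary 4.1.** Under Assumption 2.1, let $0<\varepsilon\le10^{-7}LR^2$. Consider the task of reaching gap at most $\varepsilon$ with conflict at most $\eta$ by a trajectory method.

(a) If $0\le\eta\le\varepsilon$, the optimal number of gradient evaluations is $\Theta((LR^2/\varepsilon)^{2/3})$. This holds both for deterministic methods and for randomized methods with success probability at least $1/2$.

(b) For every $\eta\ge0$, the optimal total number of evaluations of a deterministic method is
$$\Big(\frac{LR^2}{\varepsilon}\Big)^{1/2}+\Big(\frac{LR^2}{\varepsilon+\eta}\Big)^{2/3}$$
up to a factor polylogarithmic in $LR^2/\varepsilon$.

*Proof.* Theorems 3.1 and 4.1 give everything except the first term of the lower bound in (b). For that term we use the classical bound [13, 20]: in sufficiently high dimension, a deterministic first-order method needs $\Omega(\sqrt{LR^2/\varepsilon})$ oracle calls to find an $\varepsilon$-minimizer of a convex $f$ with an $L$-Lipschitz gradient and a minimizer in $RB$.

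Take $z_0=0$ and the single objective $f+\frac L2\operatorname{dist}(\cdot,RB)^2$. Since $f(0)-\min f\le LR^2/2$, it satisfies Assumption 2.1 with constants $2L$ and $2R$. Each evaluation costs one oracle call for $f$, and a point with gap at most $\varepsilon$ is an $\varepsilon$-minimizer of $f$. ∎

**Corollary 4.2.** Suppose that all objectives are $\mu$-strongly convex with $L$-Lipschitz gradients, where $\mu$ and $L$ are known, and let $\kappa=L/\mu$.

(a) Given $\Delta\ge G(z_0)$ and $0<\varepsilon\le\Delta/2$, restarted PMG reaches gap at most $\varepsilon$ along a conflict-free trajectory with $O(\kappa^{2/3}\log(\Delta/\varepsilon))$ gradient evaluations.

(b) As $\kappa\to\infty$, a conflict-free trajectory method that always reduces the gap by a factor of $64$ needs $\Omega(\kappa^{2/3})$ gradient evaluations.

*Proof.* (a) Suppose that $G(z)\le2\delta$ and $F(x)\le F(z)$. The midpoint of $x$ and $z$ improves on $z$ by at least $\mu\|x-z\|^2/8$ in every objective. Hence $\|x-z\|^2\le16\delta/\mu$. Theorem 3.1, started at $z$ with $R^2=16\delta/\mu$ and $\eta=0$, reaches gap $\delta$ with $O(\kappa^{2/3})$ gradient evaluations. Repeating this proves (a).

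(b) In (13), replace $f^j$ by $f^j+f^0/200$ for $j\in[n]$. All objectives are now $(b/25)$-strongly convex with $2$-Lipschitz gradients. Choose the largest $K$ with $50/b\le\kappa$, so that $K=\Theta(\kappa^{2/3})$. After a common rescaling, the problem belongs to the given class. Since $f^0$ is known, evaluations of the old and new problems carry the same information.

Along a conflict-free trajectory of the new problem, $f^0$ is nonincreasing and falls by at most $4b$. The conflict of this trajectory for (13) is therefore at most $4b/200<b/48$. If at most $K$ gradient evaluations are used, the second alternative in (16) holds with probability at least $9/10$, and it then holds for the new objectives as well. The final gap is at least $b/8$, while the initial gap is at most $f^0(0)=4b$. The reduction factor is thus at most $32$. ∎

## 5 LMG

We finally allow a method to read gradients at points that its trajectory does not visit. LMG reads them about two steps ahead and moves one step. It is not a trajectory method in the sense of Definition 2.3.

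**Algorithm 2 (One phase of LMG, normalized).**

**Input:** $z_1\in\Omega$ and $\delta\in(0,1]$. Set $t=\sqrt\delta/4$, $T=\lfloor7/t\rfloor+1$ and $v_0=0$.

**For** $k=1,\dots,T$:

1. Evaluate $\nabla F$ at $y_k=z_k+2t(v_{k-1}-z_k)$.
2. Form $P'_k=\{y\in B:\langle\nabla f^i(y_k),y-z_k\rangle\le-\delta/2\text{ for all }i\}$. If it is empty, return $z_k$. Otherwise let $v_k$ be the projection of $v_{k-1}$ onto it.
3. If $\|v_k-v_{k-1}\|^2\le t$, move along the segment to $z_{k+1}=z_k+t(v_k-z_k)$. Otherwise set $z_{k+1}=z_k$.

**Return** $z_{T+1}$.

LMG runs these phases with the same accuracies $\delta_l$ as PMG.

**Theorem 5.1.** Suppose that Assumption 2.1 holds with known $L$ and $R$, and let $0<\varepsilon\le LR^2$. LMG reaches gap at most $\varepsilon$ along a conflict-free polygonal path. It uses $O(\sqrt{LR^2/\varepsilon})$ Jacobians, in general taken off this path, and no loss evaluations.

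*Proof.* Consider a normalized phase with $G(z_1)\le2\delta$. At a moving iteration, put $q=v_k-z_k$ and $\varphi(\tau)=f^i(z_k+\tau q)$. Bound $\varphi(2t)$ from above and $\varphi(t)$ from below by (2), both with base point $y_k$. Since $z_k+2tq-y_k=2t(v_k-v_{k-1})$, this gives
$$\varphi'(t)\le\frac{\varphi(2t)-\varphi(t)}{t}\le\langle\nabla f^i(y_k),q\rangle+2t\|v_k-v_{k-1}\|^2\le-\frac{3\delta}8.$$
The move is therefore conflict-free and lowers every objective by at least $3\delta t/8$. All iterates stay in $\Omega$, and there are at most $6/t$ moving iterations.

Suppose that the returned point has gap greater than $\delta$, and take $x^*$ from Lemma 2.1(d). By (2) and $\|y_k-z_k\|\le4t$,
$$\langle\nabla f^i(y_k),x^*-z_k\rangle\le f^i(x^*)-f^i(z_k)+\tfrac12\|y_k-z_k\|^2\le-\delta+8t^2=-\frac\delta2.$$
Thus $x^*$ belongs to every $P'_k$, and all $T$ iterations are completed. As in Lemma 3.3, $\sum_k\|v_k-v_{k-1}\|^2\le1$, so at most $1/t$ iterations do not move. Hence $T\le7/t$, a contradiction.

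Each phase therefore reaches gap $\delta_l$ with $O(\delta_l^{-1/2})$ Jacobians. Summing over the phases proves the theorem. ∎

## 6 Conclusion

We determined how much a learned generator can gain over MGDA on smooth convex problems while keeping its own trajectory free of conflict. In the worst case over the numbers of objectives and variables, the rate can be improved from $K^{-1}$ to $K^{-3/2}$ and no further. PMG attains this rate with logarithmically many loss evaluations per iteration. Nesterov's rate becomes attainable if one accepts a total conflict of order $K^{-3/2}$, up to logarithmic factors, or reads gradients ahead of the trajectory.

Three questions are not settled here. The lower bound uses a number of objectives proportional to $K$, and we do not determine the complexity for fewer objectives. Our bounds differ by logarithmic factors when $\eta$ is much larger than $\varepsilon$, and in the strongly convex case. Finally, all evaluations are exact, so the corresponding trade-off for the sampled gradients of [1] remains to be found.
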